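# The Sharp Noise Floor of Library-Based Adaptation under Arbitrary Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

LEAN fine-tunes a weight matrix in a federation by circulating a library of rank-1 basis pairs, $r$ at a time, among the participants. Its existing convergence theorem is synchronous, holds for a fixed horizon, and has a noise floor that does not decrease with $r$. We determine the floor. For analytic nonconvex losses and suitably balanced learning rates, almost every bounded run of LEAN converges, with arbitrary delays, minibatch gradients and a proximal term. At the limit, the gradient with respect to the full weight matrix has Frobenius norm at most $L_f\mathcal C(\sqrt d/r+1/\sqrt r)$ and spectral norm at most $2L_f\mathcal C/\sqrt r$. Here $L_f$ is the smoothness constant, $\mathcal C$ bounds the squared basis norms, and $d$ is the smaller matrix dimension. Both bounds are sharp up to constants in the low-rank regime, and the leading constant of the first is optimal. With an occasional shrink-and-perturb step at the server, we also obtain a finite-time bound that needs neither analyticity nor bounded basis norms.

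## 1 Introduction

In library-based adaptation (LEAN), introduced by Hu, Ding, Tang and Jermaine [1], $N$ sites fine-tune a matrix $W\in\mathbb R^{d_1\times d_2}$ through a library of $L$ basis pairs. A site checks out $r$ random pairs, trains them for $E$ steps as a LoRA adapter, and returns them. The published model $W_t$ uses the whole library.

Theorem B.6 of [1] bounds $\frac1T\sum_t\mathbb E\|\nabla f(W_t)\|_F^2$ for $L_f$-smooth losses, with gradients bounded by $G$ and squared basis norms bounded by $\mathcal C$. Write $d=\min(d_1,d_2)$. The theorem leaves three gaps:

- **Noise floor.** The bound contains the term
$$\frac{64L_fE\mathcal CG\,(N-1)}{N(1/d_1+1/d_2)}\ \ge\ 16\,dEL_f\mathcal CG ,$$
which does not improve with the local rank $r$.
- **Horizon and library size.** The leading term is proportional to $1/(\eta_0\sqrt T)$, while the hypotheses keep $\eta_0\sqrt T$ bounded, so this term does not vanish either. The library must have size $\Omega(d\log d)$.
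- **Synchrony.** Delays, minibatches and the proximal term are excluded. The asynchronous case is left open in [1].

We ask *how close to a stationary point LEAN gets when it runs indefinitely and asynchronously.* For analytic losses, almost every bounded run has a limit $W_\infty$, and
$$\|\nabla f(W_\infty)\|_F\le L_f\mathcal C\Big(\frac{\sqrt d}{r}+\frac1{\sqrt r}\Big).$$
The reason is that one pair carries only a $1/r$ share of a local model, so the loss it sees has curvature at most $L_f/r$. A pair can rest stably only where its gradient is correspondingly small. This replaces the isometry condition on the library used in [1].

Our contributions are:

- We prove last-iterate convergence to this floor under arbitrary delays, with the operations of LEAN unchanged (Theorem 5.4). For $r\le d$, the floor on the squared gradient is smaller than that of [1] by a factor of at least $8Er\sqrt d$.
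- We require only $L\ge Nr$ in the synchronous case, and one additional pair in the asynchronous case (Lemma 5.1).
- We show that boundedness holds with high probability for coercive losses at small learning rates. For strongly convex losses the excess loss is $O(1/r)$ (Section 5.3).
- We prove matching lower bounds in the Frobenius and spectral norms (Theorem 6.1).
- We give a finite-time bound for a regularized variant, assuming only that the losses are smooth, have bounded gradients and are bounded below (Theorem 7.1).

## 2 Related Work

To our knowledge, [1] contains the only earlier analysis of LEAN. Training random subsets of rank-1 components also appears in FSLoRA [2], which is shown to reach first-order stationary points of the sampled objective that we call $F$. Recent LoRA analyses such as [3] likewise control gradients with respect to the factors. This does not bound $\nabla f$, since the zero adapter is always first-order stationary. RAC-LoRA [4] controls $\nabla f$ by merging updates into the frozen weights, which LEAN avoids.

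Error floors for subnetwork training are studied in [5, 6]. For quadratic losses, $F$ is close to the dropout objective of [7, 8]. The equalization of components in our lower bound parallels [8].

Several of our tools come from other work:

- The curvature test in Lemma 4.1 is the rank-one case of Ha, Liu and Barber [9, Theorem 1]. We apply it to each pair separately.
- Single-limit convergence through the Łojasiewicz inequality [10] follows the approach of Tadić [11].
- Saddle avoidance by random initialization goes back to [12], with non-autonomous and stochastic versions in [13, 14].
- The gap argument in Lemma 5.1 comes from consensus theory [15].
- Rescaling learning rates to offset unequal worker speeds is analyzed in [16].
- Section 7 uses the Fisher information analysis of Langevin algorithms [17, 18], and borrows the name "shrink and perturb" from [19].

We prove the versions that we need.

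## 3 Background: Libraries, Jobs, Rounds

### 3.1 Notation

- $N\ge2$ is the number of sites, $r$ the check-out size, and $L\ge Nr$ the library size.
- $\theta=(u_1,\dots,u_L)$ is a library, with $u_k=(b_k,a_k)\in\mathbb R^{d_1+d_2}$ and $w_k=b_ka_k^T$.
- $\bar X=\frac1L\sum_kw_k$, and $\bar W=W+\bar X$ is the published model.
- $W_S=W+\frac1r\sum_{k\in S}w_k$ is the local model of an $r$-subset $S\subset[L]$.
- $V(\theta)^2=\frac1L\sum_k\|w_k\|_F^2$. If all $\|a_k\|^2,\|b_k\|^2\le\mathcal C$, then $V\le\mathcal C$.
- $\nu=\frac{L-r}{r(L-1)}$, so that $(1-\frac1N)\frac1r\le\nu\le\frac1r$.
- $f_{n,z}$ is the loss of site $n$ on minibatch $z$, where $z$ ranges over a finite set. Its mean over $z$ is $f_n$, and $f=\frac1N\sum_nf_n$.
- $\Omega$ is the set of triples $\omega=(n,S,z)$, and $\ell_\omega(\theta)=f_{n,z}(W_S)$.
- $F(\theta)=\mathbb E_\omega\ell_\omega(\theta)=\mathbb E_Sf(W_S)$, with $\omega$ and $S$ uniform.
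- $\|\cdot\|_{(m)}$ is the Euclidean norm of the top $m$ singular values. It is the spectral norm $\|\cdot\|_2$ for $m=1$ and the Frobenius norm for $m=d$. The nuclear norm is $\|\cdot\|_*$.
- $K$ is a constant that may change from line to line.

### 3.2 Jobs and Rounds

Number the jobs in order of check-out. In job $j$, site $n_j$ locks a uniformly random $r$-subset $S_j$ of the free pairs. It takes the steps
$$y^{e+1}=y^e-h_j\big(\nabla\ell_{\omega_{j,e}}(y^e)+\lambda(y^e-y^0)\big),\qquad e=0,\dots,E-1,\tag{1}$$
and later returns the pairs. Here $\omega_{j,e}=(n_j,S_j,z_{j,e})$, the minibatches $z_{j,e}$ are independent and uniform, and $\lambda\ge0$ is the proximal weight. These steps read and change only the pairs in $S_j$.

*Round* $t\ge1$ is the shortest run of consecutive jobs after round $t-1$ that contains a job of every site. Rounds are bookkeeping, and no site waits for one to end. Let $\theta_t$ be the server's library at the last check-out of round $t$, and let $W_t=\bar W(\theta_t)$.

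**The serial run.** When a pair is checked out, every earlier job that used it has been returned. By induction, each job therefore computes exactly what it would compute if the jobs ran one after another in check-out order. We call that execution the *serial run*.

During round $t$, all jobs of rounds up to $t-2$ have been returned. Hence each stored pair equals a value that it takes in the serial run during round $t-1$ or $t$. Delays cause no stale gradients in LEAN. They affect only the order of the sites and the joint law of the sets $S_j$.

### 3.3 Assumptions

The following hold throughout.

**Assumption 3.1 (Smoothness).** Each $\nabla f_{n,z}$ is $L_f$-Lipschitz in the Frobenius norm.

**Assumption 3.2 (Schedule).** The order in which sites check out and check in is fixed, or is independent of all other randomness, in which case we condition on it. Each site holds at most one job at a time and performs infinitely many. Either all pairs are returned before each round begins (the synchronous case), or $L\ge Nr+1$.

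This permits Pareto delays of any shape, including infinite mean. The spare pair is needed for mixing. If $L=Nr$ and each site checks out again immediately after checking in, every site keeps the same pairs forever.

**Assumption 3.3 (Balanced learning rates).** Let $\eta_1\ge\eta_2\ge\dots>0$ and $\tau_t=\sum_{s\le t}\eta_s$. The rates $h_j$ are nonnegative. After each job of a site in round $t$, the sum of all rates that the site has used lies in $[\tau_{t-1},\tau_t]$.

In the synchronous case, with one job per site per round, we may take $h_j=\eta_t$. In general the server can enforce the condition online. For example, the $m$th job of a site in round $t$ can raise its total to $\tau_t-2^{-m}\eta_t$.

Set $\eta_0=\eta_1$ from now on. A site's rates in round $t+1$ sum to at most $2\eta_t$. Its rates in rounds $t+1,\dots,t+M$ sum to within $\eta_t$ of $\tau_{t+M}-\tau_t$.

## 4 The Noise Floor Revisited

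### 4.1 Single-Pair Lemma

Define
$$\phi_k(w)=r\,\mathbb E\Big[f\Big(W_S+\frac{w-w_k}r\Big)\,\Big|\,k\in S\Big],\qquad G_k(w)=\nabla\phi_k(w).$$
The function $\phi_k$ does not depend on $u_k$, and $G_k$ is $(L_f/r)$-Lipschitz. Since $\mathbb P(k\in S)=r/L$,
$$LF(\theta)=\phi_k(b_ka_k^T)+(\text{terms free of }u_k),\qquad \bar G:=\mathbb E_S\nabla f(W_S)=\frac1L\sum_kG_k(w_k).\tag{2}$$
The variance formula for sampling without replacement, together with smoothness, gives
$$\mathbb E_S\|W_S-\bar W\|_F^2=\nu\,(V^2-\|\bar X\|_F^2),\qquad\|\nabla f(\bar W)-\bar G\|_F\le L_f\sqrt\nu\,V.\tag{3}$$
Since $\|G_k(w_k)-G_k(0)\|_F\le L_f\|w_k\|_F/r$, every library satisfies
$$\|\nabla f(\bar W)\|_{(m)}\le\frac{\sqrt m}L\sum_k\|G_k(0)\|_2+L_fV\Big(\frac1r+\sqrt\nu\Big).\tag{4}$$

Call $\theta$ *second-order stationary* if $\nabla F(\theta)=0$ and $\nabla^2F(\theta)\succeq0$.

**Lemma 4.1 (Single pair).** Let $f\in C^2$ and let $\theta$ be second-order stationary. Then $G_k(w_k)a_k=0$, $G_k(w_k)^Tb_k=0$ and $\|G_k(w_k)\|_2\le L_f\|w_k\|_F/r$ for every $k$. Consequently $\|\bar G\|_2\le L_fV/r$, and
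$$\|\nabla f(\bar W)\|_{(m)}\le L_fV\Big(\frac{\sqrt m}r+\sqrt\nu\Big)\qquad(1\le m\le d).\tag{5}$$

*Proof.* The two equalities say that $\nabla_{u_k}F=0$. Suppose $\sigma=\|G_k(w_k)\|_2>0$, and take unit singular vectors with $p^TG_k(w_k)q=-\sigma$. The equalities give $p\perp b_k$ and $q\perp a_k$.

For $s>0$, the second derivative of $\phi_k(b_ka_k^T)$ in the direction $(sp,q/s)$ is nonnegative. It is also at most
$$-2\sigma+\frac{L_f}r\big(s^2\|a_k\|^2+s^{-2}\|b_k\|^2\big).$$
Taking the infimum over $s$ gives $\sigma\le L_f\|a_k\|\|b_k\|/r$. Now apply (2) and (3). ∎

### 4.2 The Bounded-Basis Assumption

In [1], Assumption B.3 bounds the squared basis norms by $\mathcal C$ along the gradient steps. Assumption B.4 draws the initial library from a Gaussian clipped at the same $\mathcal C$. If B.3 is required almost surely, a floor of our order follows from these hypotheses alone.

**Proposition 4.2.** In the synchronous, full-gradient setting of [1], suppose B.4 holds and B.3 holds almost surely. Then for all $t$,
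$$\|\nabla f(W_t)\|_F\le L_f\mathcal C\Big(\frac{\sqrt d+1}r+\sqrt\nu\Big).$$

*Proof.* The initial law has the whole product of balls as its support, and every $(n,S)$ occurs in the first round with positive probability. By continuity, one local step from any library in the product stays in it. Hence $b_k^T\nabla f_n(W_S)a_k\ge0$ whenever $k\in S$ and $\|b_k\|^2=\mathcal C$.

The matrix $\Gamma=\nabla f_n(W_S-w_k/r)$ does not depend on $u_k$. Choose $u_k=\sqrt{\mathcal C}(p,q)$ with unit vectors satisfying $p^T\Gamma q=-\|\Gamma\|_2$. This gives $\|\Gamma\|_2\le L_f\mathcal C/r$. Thus $\|G_k(0)\|_2\le L_f\mathcal C/r$ throughout the product, and (4) applies. ∎

The proof shows that this reading of B.3 is very restrictive, because it forces a small gradient before training starts. We therefore treat boundedness as an event, which lets the library grow far beyond its initial size.

## 5 Proof of Convergence

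### 5.1 Shuffle Mixing Lemma

We realize the check-outs using $L$ *slots*, each holding one pair. Each site owns $r$ slots, and the rest are spare. Let $A_j$ consist of the spare slots and the slots of all sites that are idle just before job $j$. The schedule determines $A_j$. At job $j$, the pairs in $A_j$ are permuted uniformly, and site $n_j$ takes the pairs in its own slots. This gives the correct law of $(S_j)$.

Let $\mathcal F_t$ be generated by the initial library and all random draws belonging to rounds up to $t$.

**Lemma 5.1 (Mixing).** There are numbers $\delta_s$ with $\sum_{s\ge1}\delta_s\le\kappa:=2L^2\lceil2L^3\ln2L\rceil$ such that the following holds. For every job $j$ in round $t+s$, the law of $S_j$ given $\mathcal F_t$ is within total variation distance $\delta_s$ of uniform.

*Proof.* In the synchronous case take $\delta_s=0$. Otherwise there is a spare slot.

First follow one pair. Job $j$ averages the law $\pi$ of its slot over $A_j$. At the start of a round put $x=\pi-\frac1L\mathbf 1$, and suppose $x\ne0$. The entries of $x$ sum to zero, so their range is at least $\|x\|/\sqrt L$. Two consecutive sorted entries therefore differ by some $g\ge\|x\|L^{-3/2}$. Split the slots into two sides at this gap.

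The sets $A_j$ of the round cover all slots and share a spare slot, so one of them meets both sides. Until the first such job, the two sides remain at least $g$ apart. That job lowers $\|x\|^2$ by at least $g^2/2$, and no job raises it. Thus each round multiplies $\|x\|^2$ by at most $1-1/(2L^3)$. After $m_0=\lceil2L^3\ln2L\rceil$ rounds we have $\|x\|^2\le1/(2L)$. Two independent walks, from any starting slots, are then in the same slot with probability
$$\langle\pi,\pi'\rangle=\frac1L+\langle x,x'\rangle\ge\frac1{2L}.$$

Now couple the arrangement after round $t$ with a second arrangement that starts uniform, and hence stays uniform. At job $j$, send each pair that lies in $A_j$ in both copies to the same slot in both. Complete both permutations uniformly.

The two positions of a given pair move as independent walks until both lie in $A_j$, and they agree from then on. Independent walks cannot first meet unless both lie in $A_j$. So a pair becomes matched with conditional probability at least $1/(2L)$ in any $m_0$ rounds. A union bound over pairs allows $\delta_s=L(1-\frac1{2L})^{\lfloor(s-1)/m_0\rfloor}$, and these numbers sum to $\kappa$. ∎

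**Lemma 5.2 (Averaging).** Consider the jobs of rounds $t+1,\dots,t+M$, and put $H=NE(\tau_{t+M}-\tau_t)$. Let $\varphi$ be an $\mathcal F_t$-measurable map from $\Omega$ to a Euclidean unit ball. Then
$$Z=\sum_{j,e}h_j\varphi(\omega_{j,e})-H\,\mathbb E_\omega\varphi(\omega)$$
is the sum of an $\mathcal F_t$-measurable term and $M$ martingale differences, each of norm at most $4NE(1+2\kappa)\eta_t$. In particular, $\mathbb E[\|Z\|^2\mid\mathcal F_t]\le K\eta_t^2M$.

*Proof.* Let $\bar\varphi_n$ be the mean of $\varphi$ over triples with site $n$. Let $Y_s$ be the sum of $h_j(\varphi(\omega_{j,e})-\bar\varphi_{n_j})$ over round $t+s$.

By Assumption 3.3, $Z-\sum_sY_s$ is $\mathcal F_t$-measurable with norm at most $NE\eta_t$, and $\|Y_s\|\le4NE\eta_t$. By Lemma 5.1,
$$\big\|\mathbb E[Y_{s'}\mid\mathcal F_{t+s}]\big\|\le4NE\eta_t\,\delta_{s'-s}\qquad(s'>s).$$
Summing over $s'$ bounds the initial value and the increments of the martingale $\mathbb E[Z\mid\mathcal F_{t+s}]$ as claimed. ∎

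### 5.2 Proof of Descent

Until Section 7, let $\eta_t=\eta_1t^{-\alpha}$ with $\frac34<\alpha<1$, and let every $f_{n,z}$ be real-analytic.

*Block* $i$ consists of rounds $(i-1)^2+1,\dots,i^2$. Its value of $H$ is $H_i\asymp\eta_1i^{-\alpha'}$, where $\alpha'=2\alpha-1\in(\frac12,1)$. For given draws, let $\Psi_i$ be the map that the block applies to the serial library. Write $x_{i+1}=\Psi_i(x_i)$, where $x_1$ is the initial library. Put
$$\zeta_i=\sum_{\omega\in\Omega}\Big|\frac1{H_i}\sum_{j,e\text{ in block }i}h_j\mathbf 1\{\omega_{j,e}=\omega\}-\frac1{|\Omega|}\Big|.$$
The $\zeta_i$ are uniformly bounded and do not depend on $x_1$. Lemma 5.2 applied to indicators, with Azuma's inequality and Borel–Cantelli, gives
$$\mathbb E\zeta_i\le Ki^{-1/2},\qquad\zeta_i=O(i^{-1/2}\log i)\ \text{ almost surely}.\tag{6}$$

**Lemma 5.3 (Block expansion).** Fix a bounded set of libraries. For $x$ in this set and $H_i$ small enough, all iterates of block $i$ started at $x$ lie within $KH_i$ of $x$, and
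$$\|\Psi_i(x)-x+H_i\nabla F(x)\|+\|D\Psi_i(x)-I+H_i\nabla^2F(x)\|\le KH_i(H_i+\zeta_i).$$
The constants here and in the first part of (6) do not depend on $\eta_1$ or on the schedule.

*Proof.* The rates of all steps in the block sum to $O(H_i)$. The first three derivatives of the $\ell_\omega$ are bounded on a neighborhood of the set. Induction on (1) and on its derivative shows that each iterate is within $KH_i$ of $x$, and that its Jacobian is within $KH_i$ of $I$.

In each increment, replace the iterates by $x$ and their Jacobians by $I$. This removes the proximal term and costs $O(h_jH_i)$ per step. Then replace the weighted empirical law of the $\omega_{j,e}$ by the uniform law, which costs $O(H_i\zeta_i)$. ∎

**Theorem 5.4.** Suppose Assumptions 3.1–3.3 hold, the losses are real-analytic, and the initial library has a density and is independent of the draws. Let $\eta_t=\eta_1t^{-\alpha}$ with $\frac34<\alpha<1$ and
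$$\eta_1E\,(G_0/r+\lambda)\le\tfrac14,\qquad G_0=\max_{n,z}\|\nabla f_{n,z}(W)\|_2.$$
Then, almost surely on the event that the run is bounded, $\theta_t$ converges to a second-order stationary library $\theta_\infty$. With $V=V(\theta_\infty)$, the limit $W_\infty=\lim_tW_t$ satisfies
$$\|\nabla f(W_\infty)\|_F\le L_fV\Big(\frac{\sqrt d}r+\sqrt\nu\Big),\qquad\|\nabla f(W_\infty)\|_2\le L_fV\Big(\frac1r+\sqrt\nu\Big).$$
Moreover, $\|W_t-W_\infty\|_F=O(t^{-c})$ for some $c>0$ depending on the run.

*Proof.* **Step 1: convergence.** Fix a bounded run satisfying (6), and choose $\rho\in(1-\alpha',\frac12)$. For large $i$, Lemma 5.3 gives
$$x_{i+1}=x_i-H_i(\nabla F(x_i)+\varepsilon_i),\qquad\|\varepsilon_i\|\le i^{-\rho}.$$
Since $\nabla F$ is Lipschitz on bounded sets and $H_i\to0$, eventually
$$F(x_{i+1})\le F(x_i)-\tfrac12H_i\|\nabla F(x_i)\|^2+\tfrac12H_ii^{-2\rho}.$$
Put $R_i=\sum_{l\ge i}H_ll^{-2\rho}=O(i^{1-\alpha'-2\rho})$ and $g_i=\|\nabla F(x_i)\|+i^{-\rho}$. Then $F(x_i)+R_i$ eventually decreases strictly to a limit $F_\infty$. The difference $\Phi_i=F(x_i)+R_i-F_\infty$ satisfies
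$$\Phi_i-\Phi_{i+1}\ge\tfrac14H_ig_i^2.\tag{7}$$

The Łojasiewicz inequality [10] states that, for analytic $F$ and a compact set, there are $\vartheta\in(0,1)$ and $K$ with $|F(x)-F_\infty|^\vartheta\le K\|\nabla F(x)\|$ at all points of the set where $F(x)$ is close enough to $F_\infty$. Since $\alpha'+2\rho-1>\rho$, we can increase $\vartheta<1$ so that also $R_i^\vartheta=O(i^{-\rho})$. Hence $\Phi_i^\vartheta\le Kg_i$. Concavity and (7) give
$$\Phi_i^{1-\vartheta}-\Phi_{i+1}^{1-\vartheta}\ge(1-\vartheta)\frac{\Phi_i-\Phi_{i+1}}{\Phi_i^\vartheta}\ge\frac{H_ig_i}K\ge\frac{\|x_{i+1}-x_i\|}K.$$
So $x_i$ converges to some $\theta_\infty$, with $\|x_i-\theta_\infty\|\le K\Phi_i^{1-\vartheta}$. Since $\sum H_ig_i<\infty$ and $\sum H_i=\infty$, we have $\nabla F(\theta_\infty)=0$.

Once $\Phi_i\le1$, (7) also gives $\Phi_i-\Phi_{i+1}\ge H_i\Phi_i^2/K$, so $\Phi_i=O(i^{\alpha'-1})$. By Lemma 5.3 and Section 3.2, the stored library during block $i$ is within $O(H_{i-1})$ of $x_i$. This proves convergence and the rate.

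**Step 2: orbits trapped near a saddle.** Fix draws with $\zeta_i\to0$. Let $\theta^*$ be a critical point at which $A=\nabla^2F(\theta^*)$ has a negative eigenvalue. Let $P$ project onto the negative eigenspaces, and let $-\sigma$ be the negative eigenvalue closest to zero.

By Lemma 5.3, there is a closed ball $B$ around $\theta^*$ such that, for all $i$ beyond some $i_0$,
$$H_i\|A\|\le1,\qquad\|D\Psi_i-(I-H_iA)\|\le\tfrac14\sigma H_i\ \text{ on }B.$$
Let two points of $B$ have difference $v\ne0$ with $\|(I-P)v\|\le\|Pv\|$. Let $v^+$ be the difference of their images under $\Psi_i$. Since $\|v\|\le2\|Pv\|$,
$$\|Pv^+\|\ge(1+\tfrac12\sigma H_i)\|Pv\|\ge\|(I-P)v^+\|.$$
The same condition thus holds for $v^+$. As $\sum H_i=\infty$, the two orbits cannot both remain in $B$.

For $l\ge i_0$, consider the closed set of points whose orbit, started at block $l$, remains in $B$. It meets each translate of the range of $P$ in at most one point. By Fubini's theorem it is Lebesgue null.

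**Step 3: return to the initial library.** Each job is an analytic map that fixes the zero library, and $\|\nabla^2\ell_\omega(0)\|\le G_0/r$. Let $\epsilon_e$ be the distance from $I$ to the Jacobian of $y^0\mapsto y^e$ at zero. Differentiating (1) gives
$$1+\epsilon_{e+1}\le\big(1+h_j(G_0/r+\lambda)\big)(1+\epsilon_e).$$
Since $h_j\le2\eta_1$, we get $\epsilon_E\le e^{1/2}-1<1$. The Jacobian determinant of the job is therefore a nonzero analytic function, and it vanishes only on a null set. Elsewhere the job is a local diffeomorphism. Hence preimages of null sets under a job are null.

Countably many of the balls from Step 2 cover, by their interiors, all critical points with a negative Hessian eigenvalue. So the initial libraries that converge to such a point form a null set. Integrating over the draws shows that $\theta_\infty$ is almost surely second-order stationary. Lemma 4.1 finishes the proof. ∎

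The average $\frac1T\sum_t\|\nabla f(W_t)\|_F^2$ studied in [1] thus converges to $\|\nabla f(W_\infty)\|_F^2$. If $r\le d$, $V\le\mathcal C$ and $\|\nabla f\|_F\le G$, this limit is at most
$$\min\Big\{\frac{4dL_f^2\mathcal C^2}{r^2},\ \frac{2\sqrt d\,L_f\mathcal CG}r\Big\}.$$
Comparison with $16dEL_f\mathcal CG$ gives the factor $8Er\sqrt d$ stated in the introduction.

### 5.3 Coercive and Strongly Convex Losses

Let $\iota_k=\|b_k\|^2-\|a_k\|^2$.

**Proposition 5.5.** Suppose $f(X)\to\infty$ as $\|X\|_F\to\infty$. Fix a compact set $\Theta$ and $\epsilon>0$. For all small enough $\eta_1$ and every $x_1\in\Theta$, with probability at least $1-\epsilon$ the run is bounded and all serial iterates satisfy
$$F\le F(x_1)+\epsilon,\qquad|\iota_k-\iota_k(x_1)|\le\epsilon\ \text{ for all }k.\tag{8}$$
In particular, the probability of a bounded run tends to 1 as $\eta_1\to0$.

*Proof.* A bound on $F$ bounds every $W_S$. Since $r<L$, it bounds all differences $w_k-w_l$, and hence every $w_k$. Also $\|u_k\|^4=\iota_k^2+4\|w_k\|_F^2$. So the libraries satisfying (8) for some $x_1\in\Theta$ form a bounded set, on which we apply Lemma 5.3.

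By (2), $\langle\nabla\iota_k,\nabla F\rangle=0$. A block started in this set therefore raises $F$, and changes each $\iota_k$, by at most $KH_i(H_i+\zeta_i)$. Within the block these quantities move by at most $K\eta_1$.

By (6), $\mathbb E\sum_iH_i(H_i+\zeta_i)\le K\eta_1$ for $\eta_1\le1$. Markov's inequality and induction over the blocks give (8). ∎

For strongly convex losses, $V$ can be eliminated as well.

**Corollary 5.6.** If $f$ is $m_f$-strongly convex with minimizer $W+X^*$, the limit in Theorem 5.4 satisfies
$$V\le\frac{4L_f}{m_f}\|X^*\|_*,\qquad f(W_\infty)-\min f\le\frac{4L_f^2\|X^*\|_*^2}{m_f\,r}.$$

*Proof.* Write $X_S=W_S-W$. By Lemma 4.1, $\mathbb E_S\langle\nabla f(W_S),X_S\rangle=\frac1L\sum_k\langle G_k(w_k),w_k\rangle=0$. Hence
$$\mathcal D:=\mathbb E_S\langle\nabla f(W_S),X_S-X^*\rangle=-\langle\bar G,X^*\rangle\le L_fV\|X^*\|_*/r.$$
Convexity gives $f(W_\infty)-\min f\le F(\theta_\infty)-\min f\le\mathcal D$. Strong convexity, (3) and $\frac1{2r}\le\nu\le1$ give
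$$\frac{\mathcal D}{m_f}\ge\mathbb E_S\|X_S-X^*\|_F^2\ge\frac\nu L\sum_k\|w_k-X^*\|_F^2\ge\frac{V^2-2V\|X^*\|_F}{2r}.$$
Thus $V\le2(1+L_f/m_f)\|X^*\|_*$, and both claims follow. ∎

## 6 Proof of Sharpness

The floor is attained even when all sites hold the same data and use full gradients.

**Theorem 6.1.** Let $r\ge2$, $d_1=d_2=d\le L$, $W=0$ and $c>0$. Run LEAN as in Theorem 5.4. The following hold almost surely on the event of a bounded run, and the probability of that event tends to 1 as $\eta_1\to0$.

(a) Let every loss be $f(X)=\frac{L_f}2\|X-sI\|_F^2$ with $s=c(\nu+\frac{1-\nu}d)$. Then $V=c$ and
$$\|\nabla f(W_\infty)\|_F=L_fV\nu\,\frac{d-1}{\sqrt d}\ \ge\ \Big(1-\frac1N\Big)\Big(1-\frac1d\Big)L_fV\frac{\sqrt d}r.$$

(b) If $d=2r$, there is an analytic $2L_f$-smooth loss $\tilde f$ for which $V=c$ and $\|\nabla\tilde f(W_\infty)\|_2\ge c_0L_fV/\sqrt r$. Here $c_0>0$ is an absolute constant.

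*Proof.* (a) Proposition 5.5 gives the claim about boundedness. We show that every second-order stationary library has $\|w_k\|_F=c$ for all $k$ and $\bar X=\frac cdI$. Then $\nabla f(W_\infty)=-L_fc\nu(1-\frac1d)I$, as required.

By (3),
$$\frac F{L_f}=\frac{1-\nu}2\|\bar X\|_F^2-s\operatorname{Tr}\bar X+\frac\nu{2L}\sum_k\|w_k\|_F^2+\text{const}.\tag{9}$$
So $G_k(w_k)=L_f(\nu w_k-\Gamma)$, where $\Gamma=sI-(1-\nu)\bar X$ and $0<\nu<1$.

No $w_k$ is zero. Otherwise Lemma 4.1 gives $\Gamma=0$, and its equalities then force every $w_l$ to vanish. That would give $\Gamma=sI$, a contradiction.

Write $w_k=c_kp_ke_k^T$ with unit vectors $p_k,e_k$ and $c_k>0$. The equalities of Lemma 4.1 read $\Gamma e_k=\nu c_kp_k$ and $\Gamma^Tp_k=\nu c_ke_k$. In a polar decomposition $\Gamma=O\Sigma$, we therefore have $\Sigma e_k=\nu c_ke_k$ and $p_k=Oe_k$. Hence
$$sO^T=\Sigma+\frac{1-\nu}L\sum_kc_ke_ke_k^T.$$
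The right side is positive semidefinite, so $O=I$.

Let $\sigma$ be an eigenvalue of $\Gamma$ with multiplicity $d_\sigma$, and let $L_\sigma$ count the pairs with $\nu c_k=\sigma$. Taking the trace over its eigenspace gives
$$d_\sigma(s-\sigma)=\frac{(1-\nu)\,\sigma L_\sigma}{\nu L}.$$
Thus $\sigma>0$, and $L_\sigma/d_\sigma$ is strictly decreasing in $\sigma$.

Suppose $\Gamma$ is not a multiple of $I$. Its least eigenvalue $\sigma$ then has $L_\sigma/d_\sigma>L/d\ge1$. So the corresponding vectors satisfy a nontrivial relation $\sum_ky_ke_k=0$. Take a unit eigenvector $e'$ with eigenvalue $\sigma'>\sigma$, and replace $e_k$ by $e_k+ty_ke'$ in both factors of each of these pairs. The terms of $\bar X$ that are linear in $t$ cancel. By (9), $F/L_f$ changes by
$$t^2\,\frac{\sigma\|y\|^2}{\nu L}(\sigma-\sigma')+O(t^4).$$
This contradicts $\nabla^2F\succeq0$.

So $\Gamma$ and $\bar X$ are multiples of $I$, and all $c_k$ are equal. Taking traces gives $\bar X=\frac{c_k}dI$ and $s=c_k(\nu+\frac{1-\nu}d)$. Hence $c_k=c$.

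(b) The matrix $X_c=\frac cdI$ has Frobenius distance $\varrho=c/(2\sqrt r)$ from the matrices of rank at most $r$. Fix a smooth function $\chi$ equal to 1 near 0 and to 0 on $[\frac12,\infty)$. Put
$$g(X)=-\epsilon_0L_f\varrho\,(X-X_c)_{11}\;\chi\big(\|X-X_c\|_F^2/\varrho^2\big).$$
For a small absolute constant $\epsilon_0$, the function $g$ is $(L_f/2)$-smooth.

Let $\Pi(X)$ be the sum of the squared $(r+1)\times(r+1)$ minors of $X$. It is positive on the support of $g$, so $g/\Pi$ extends smoothly by zero. Whitney's theorem [20] states that a $C^2$ function on Euclidean space can be approximated by an analytic one, together with its derivatives up to order two, within any prescribed positive continuous error function. Apply it to $g/\Pi$ and multiply the result by $\Pi$.

We obtain an analytic $L_f$-smooth function $\tilde g$ with $(\nabla\tilde g(X_c))_{11}\le-\epsilon_0L_f\varrho/2$. Its gradient vanishes at every matrix of rank at most $r$, because $\Pi$ and $\nabla\Pi$ vanish there.

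All local models have rank at most $r$. So LEAN has exactly the same runs on $\tilde f=f+\tilde g$ as on $f$, and $W_\infty=X_c$. The $(1,1)$ entry of $\nabla\tilde f(X_c)$ is at most $-\epsilon_0L_fc/(4\sqrt r)$. ∎

For $r\le d\le L$, part (a) matches Theorem 5.4 within an absolute constant. The ratio of the two bounds tends to 1 as $N$ and $d/r$ grow. For the ViT dimensions of [1] ($d=L=1280$, $r=128$), the worst-case value of $\|\nabla f(W_\infty)\|_F/(L_fV)$ lies between $0.25$ and $0.37$.

The bounds are also sharp in terms of a constant $\mathcal C$ that holds along the whole run. In these examples $F$ has a minimizer with all $\iota_k=0$, and every minimizer has $\|w_k\|_F=c$. By compactness, for small $\epsilon$, the conditions $F\le\min F+2\epsilon$ and $|\iota_k|\le2\epsilon$ force all squared basis norms below $1.01c$. If the initial density is positive and $\eta_1$ is small, Proposition 5.5 keeps the run in this set with positive probability.

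## 7 Finite-Time Convergence without Bounded Bases

We now drop analyticity and boundedness, at the price of one extra operation on the server. The sites still run (1).

Fix $\mu\ge L_f/r$ and an integer $\beta$. Set
$$T=\beta^7,\qquad M=\beta^3,\qquad H=\beta^{-2},\qquad\eta_t=\frac H{NEM}.$$
Draw the initial library from $\mathcal N(0,\beta^{-1}I)$. After each block of $M$ rounds, the server shrinks and perturbs every pair:
$$u_k\leftarrow\frac{u_k}{\sqrt{1+2H\mu\|u_k\|^2/L}}+\sqrt{2H/\beta}\;\xi_k,\qquad\xi_k\sim\mathcal N(0,I)\text{ independent}.\tag{10}$$
A locked pair undergoes (10) when it is returned, so the serial description of Section 3.2 remains exact.

Let $Q(\theta)=\frac1{4L}\sum_k\|u_k\|^4$. Then $V^2\le Q$, and $Q\le\mathcal C^2$ whenever the squared basis norms are at most $\mathcal C$.

**Theorem 7.1.** Suppose Assumptions 3.1–3.3 hold, $\|\nabla f_{n,z}\|_F\le G$, and $\Delta=f(W)-\inf f<\infty$. Let $\bar Q=\frac1T\sum_{t\le T}\mathbb EQ(\theta_t)$. There is a constant $K$, polynomial in $N,E,L,d_1,d_2,L_f,G,\lambda,\Delta,\mu,1/\mu$, such that for $\beta\ge K$ and $1\le m\le d$,
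$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(W_t)\|_{(m)}^2\le\Big(162\,m\mu^2+\frac{8L_f^2}r\Big)\min\Big\{\bar Q,\frac\Delta\mu\Big\}+\frac{K\log T}{T^{1/7}}.$$

With $\mu=L_f/r$ and $m=d$, the floor is $O(L_f^2\bar Q\,(d/r^2+1/r))$, of the same form as in Theorem 5.4. With $m\le r$ and $\mu=L_f/\sqrt{mr}$, it is at most $170L_f\Delta\sqrt{m/r}$. This involves neither the dimension nor the basis norms.

*Proof.* Let $x_i$ be the serial library at the start of block $i$, and let $U=F+\mu Q$. All constants $K$ below are polynomial as in the statement.

**Step 1: moments.** We have $\|\nabla_{u_k}\ell_\omega\|\le G\|u_k\|/r$, and the rates of all steps in a block sum to at most $2H$. By induction, a pair that starts a block at $u_k$ stays within $KH\|u_k\|$ of $u_k$ until (10) is applied.

Put $y=\|u_k\|^2$, and let $y'$ be the squared norm after shrinking and before adding noise. For some constant $K_1$,
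$$y'\le\frac{(1+K_1H)\,y}{1+2H\mu y/L}\le(1-5H)\,y+KH.$$
For the last inequality, take $H\le\frac1{10}$ and treat separately the cases where $y$ is above and below $L(K_1+5)/\mu$.

Now use the Gaussian identity
$$\mathbb Ee^{\|v+\sigma\xi\|^2}=(1-2\sigma^2)^{-(d_1+d_2)/2}\,e^{\|v\|^2/(1-2\sigma^2)}$$
with $\sigma^2\le2H$, followed by Jensen's inequality. The successive values $y_i$ satisfy $\mathbb Ee^{y_{i+1}}\le e^{KH}(\mathbb Ee^{y_i})^{1-H}$. Hence $\log\mathbb Ee^{y_i}\le K$ for all $i$, and each fixed moment of $\|x_i\|$ is at most $K$.

**Step 2: drift.** Write $x_{i+1}=x_i-Hg_i+\sqrt{2H/\beta}\,\xi$. Then $\|g_i\|\le K(1+\|x_i\|^3)$. On a ball of radius $R$ about zero, $\nabla\ell_\omega$ and $\nabla U$ are $K(1+R^2)$-Lipschitz.

Freeze the iterates at $x_i$ as in Lemma 5.3, and expand the shrinking factor using $|(1+2s)^{-1/2}-1+s|\le\frac32s^2$ for $s\ge0$. Together these change $Hg_i$ by at most $KH^2(1+\|x_i\|^5)$. Lemma 5.2, applied to $\omega\mapsto\nabla\ell_\omega(x_i)$ after scaling, then gives
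$$\mathbb E\|g_i-\nabla U(x_i)\|^2\le K(H^2+1/M).$$

Interpolate block $i$ by $x_i-sg_i+\sqrt{2/\beta}\,B_s$ for $0\le s\le H$. Here $B$ is a Brownian motion independent of $(x_i,g_i)$, with $B_H=\sqrt H\xi$. Concatenating the blocks gives a process $x(s)$ for $0\le s\le\beta^2$. Let $g(s)$ be the current $g_i$. By Step 1,
$$\mathbb E\|g(s)-\nabla U(x(s))\|^2\le K\Big(H^2+\frac1M+\frac H\beta\Big)\le K\beta^{-3}.\tag{11}$$

**Step 3: free energy.** Let $\rho_s$ be the density of $x(s)$. Define
$$\mathcal A(s)=\mathbb E\big[U+\beta^{-1}\log\rho_s\big],\qquad J(s)=\mathbb E\big\|\nabla U+\beta^{-1}\nabla\log\rho_s\big\|^2,$$
with all functions evaluated at $x(s)$.

Inside a block, $\rho_s$ is a Gaussian convolution of a law with all moments. It is therefore a positive Schwartz function whose logarithm grows at most quadratically, which justifies the integrations by parts below. It satisfies
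$$\partial_s\rho_s=\nabla\cdot\big(\rho_s\,\mathbb E[g(s)\mid x(s)=\cdot\,]\big)+\beta^{-1}\nabla\cdot\nabla\rho_s.$$
By Young's inequality and (11),
$$\mathcal A'(s)=-\mathbb E\big\langle\nabla U+\beta^{-1}\nabla\log\rho_s,\ g(s)+\beta^{-1}\nabla\log\rho_s\big\rangle\le-\tfrac12J(s)+K\beta^{-3}.$$

The function $\mathcal A$ is also continuous at the start of each block. To check this, measure $s$ from that start and let $\tilde\rho_s$ be the density of $x_i+\sqrt{2/\beta}\,B_s$. Convexity of relative entropy gives $\mathrm{KL}(\rho_s\|\tilde\rho_s)\le\beta s\,\mathbb E\|g_i\|^2/4\to0$. Since $x_i$ already has an independent Gaussian component, $\log\tilde\rho_s$ is jointly continuous with uniformly quadratic growth. Dominated convergence then gives continuity.

The initial law gives $\mathcal A(0)\le f(W)+K\beta^{-1}\log\beta$. Comparison with the standard Gaussian and Step 1 give $\mathbb E\log\rho_s\ge-K$. Since $F\ge\inf f$, for all $s\le\beta^2$,
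$$\mu\,\mathbb EQ(x(s))+\frac12\int_0^sJ\ \le\ \Delta+K\beta^{-1}\log\beta.\tag{12}$$

**Step 4: the single-pair test.** Let $\sigma_k=\|G_k(0)\|_2\le G$. Measurably choose unit vectors with $p^TG_k(0)q=-\sigma_k$. *None of $\sigma_k,p,q$ depends on $u_k$.* Let $\partial_k$ differentiate in $u_k$ along the unit vector $(p,q)/\sqrt2$, and put $v_k=\frac12\|u_k\|^2$.

Along this direction, $w_k''=pq^T$ and $\|w_k'\|_F^2\le2v_k$. Also $\|w_k\|_F\le v_k$, and the second derivative of $\frac14\|u_k\|^4$ is at most $6v_k$. The function $\partial_kU$ is locally Lipschitz in $u_k$. So by (2), almost everywhere,
$$L\,\partial_k^2U\le-\sigma_k+\frac{3L_f}rv_k+6\mu v_k\le-\sigma_k+9\mu v_k.$$

The $L$ directions are orthonormal. Use $(x+y)^2\ge4xy$, and integrate by parts in $u_k$ with the other pairs fixed:
$$\begin{aligned}
G\,J(s)&\ge\sum_k\mathbb E\big[\sigma_k(\partial_kU+\beta^{-1}\partial_k\log\rho_s)^2\big]\ge\frac4\beta\sum_k\mathbb E\big[\sigma_k\,\partial_kU\,\partial_k\log\rho_s\big]\\
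&=-\frac4\beta\sum_k\mathbb E\big[\sigma_k\,\partial_k^2U\big]\ge\frac2{\beta L}\sum_k\mathbb E\big[\sigma_k^2-81\mu^2v_k^2\big].
\end{aligned}$$
Since $\frac1L\sum_kv_k^2=Q$, we get $\frac1L\sum_k\mathbb E\sigma_k^2\le81\mu^2\mathbb EQ+\frac12\beta GJ(s)$. Squaring (4) now yields
$$\mathbb E\|\nabla f(\bar W(x(s)))\|_{(m)}^2\le\Big(162\,m\mu^2+\frac{8L_f^2}r\Big)\mathbb EQ(x(s))+m\beta G\,J(s).\tag{13}$$

**Step 5: the published model.** Average (13) over $s\in[0,\beta^2]$. By (12), the last term averages to at most $K/\beta$, and $\mathbb EQ(x(s))\le\Delta/\mu+K\beta^{-1}\log\beta$.

Let round $t$ and time $s$ belong to the same block. Each pair of $\theta_t$ is a serial value from that block or the previous one, so $\mathbb E\|\theta_t-x(s)\|^2\le K\beta^{-2}$. Both $Q$ and $\|\nabla f(\bar W)\|_{(m)}^2$ are $K(1+R^3)$-Lipschitz on the ball of radius $R$. By Step 1 and Cauchy–Schwarz, replacing $x(s)$ by $\theta_t$ changes their expectations by at most $K/\beta$. Substituting $\beta=T^{1/7}$ completes the proof. ∎

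## 8 Limitations

Theorem 5.4 is asymptotic, and its rate depends on the run. It assumes analytic losses, which allows softmax and GELU but not ReLU. It also needs an initial density, so the clipped Gaussian of [1] must be replaced by, for example, a Gaussian conditioned on the same balls. For losses that are not coercive, it says nothing about unbounded runs.

Theorem 7.1 removes analyticity and boundedness only for the variant (10), and we do not claim that its exponent $1/7$ is optimal. Outside the restrictive case of Proposition 4.2, we have not proved a finite-time bound at the sharp floor for unmodified LEAN. Both theorems use balanced learning rates and a schedule that does not react to the shuffles. Progress is counted in rounds, whose duration is set by the slowest site.

## 9 Conclusion

Locking the pairs removes staleness from LEAN, and one spare pair is enough to mix the library under arbitrary delays. The remaining error comes from training $r$ pairs at a time. In the low-rank regime, the worst-case limiting gradient has order $L_f\mathcal C\sqrt d/r$ in the Frobenius norm and $L_f\mathcal C/\sqrt r$ in the spectral norm. Neither bound depends on the delays, the number of local steps or the heterogeneity of the data.
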